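# Minimax Learning of Softmax Policies from Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the dimension-free minimax regret of adversarial contextual bandits with softmax policies. For $T$ rounds, at most $K$ actions and parameter norm at most $B$, it is $\min\{T,\sqrt{TkB(1+B-\ln k)}\}$, where $k=\min\{K,e^B\}$. The rate is thus $B\sqrt{KT}$ for small action sets, and it saturates at $\sqrt{Be^BT}$. The proof combines an exact Bayesian representation of softmax policies, a sharp coverage inequality and a multiscale regularizer. The same analysis shows that the minimax excess risk of learning from $n$ logged examples is $\min\{1,\sqrt{Be^{2B}/n}\}$.

## 1 Introduction

A common way to improve a deployed policy is to reweight it. A recommender or a language model supplies a reference distribution over actions, and one multiplies each probability by the exponential of a learned linear score. Two features of these applications make the resulting *softmax policies* difficult to analyze: (1) the feature dimension may exceed the number of interactions; (2) the action set, such as the set of all responses to a prompt, may be enormous. In supervised learning, a bound on the parameter norm takes the place of the dimension. One would like to know what it provides under bandit feedback.

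Existing answers are incomplete. Exponential weighting [1, 6, 12] attains $\sqrt T$ regret, but pays for the dimension. PAC-Bayesian arguments [11, 13] avoid the dimension by adding noise to the parameters, and the resulting bias degrades the rate to $T^{2/3}$. The chaining analysis of Foster and Krishnamurthy [7], for a related margin benchmark, also gives $T^{2/3}$ in infinite dimension. Faster rates are known for surrogate regret in classification [16], and for regularized objectives with a well-specified model [8, 17], but these results do not cover arbitrary rewards. To our knowledge, the optimal dimension-free dependence on the horizon, the norm and the number of actions has remained open.

In this work, we determine all three. For unit-norm features and parameters of norm at most $B\ge1$, the minimax regret is of order

$$
\min\Big\{T,\ \sqrt{T\,k\,B\,(1+B-\ln k)}\Big\},\qquad k:=\min\{K,e^B\},
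$$

with no hidden logarithmic factors.

The upper bound has three ingredients. First, we correct the bias of Gaussian parameter noise, so that every softmax policy is *exactly* a posterior average of other policies. Second, we show that the softmax class behaves as if it had at most $e^B$ actions, although its density ratios can reach $e^{2B}$. Third, we construct a regularizer that charges little for the parts of a policy that are costly to explore.

We end with the setting in which all feedback is logged by the reference policy. There, the minimax excess risk is of order $\sqrt{Be^{2B}/n}$. For unrestricted action sets, the freedom to choose actions therefore replaces $e^{2B}$ by $e^B$ in the rate.

## 2 Preliminaries

Fix $B\ge1$ and an integer $K\ge2$. A *context*, $x$, specifies a set of at most $K$ actions, a *reference distribution*, $\pi_0(\cdot\mid x)$, with full support on that set, and features $\phi(x,a)\in\mathbb R^d$ with $\|\phi(x,a)\|\le1$. Each $w\in\mathbb R^d$ defines a softmax policy,

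$$
\pi_w(a\mid x):=\frac{\pi_0(a\mid x)\,e^{w\cdot\phi(x,a)}}{\sum_{a'}\pi_0(a'\mid x)\,e^{w\cdot\phi(x,a')}} .
$$

Let $\mathcal W:=\{w:\|w\|\le B\}$. For a distribution $\nu$ on $\mathcal W$, let $\pi_\nu:=\mathbb E_{w\sim\nu}[\pi_w]$. We omit $x$ when it is fixed. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

In round $t=1,\dots,T$, an adversary chooses a context, $x_t$, and a reward, $r_t(a)\in[0,1]$, for each action. It may randomize, and it may depend on earlier rounds. We call it *oblivious* if it ignores the learner's actions. The learner sees $x_t$, chooses a distribution $p_t$, draws $a_t\sim p_t$, and observes only $r_t(a_t)$. Its *regret* is

$$
\mathrm{Reg}_T:=\sup_{w\in\mathcal W}\ \mathbb E\sum_{t=1}^T\sum_a\big(\pi_w(a\mid x_t)-p_t(a)\big)\,r_t(a). \tag{1}
$$

The *dimension-free minimax regret* is

$$
\mathcal R_T(B,K):=\sup_{d\ge1}\ \inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathrm{Reg}_T .
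$$

**Remark 1.** This definition covers features in any Hilbert space. The observed features span at most $KT$ dimensions, and the learner can assign them coordinates online by orthogonalization.

### 2.1 Existing Bounds

For $N$ policies, EXP4 [1] has regret $O(\sqrt{KT\ln N})$. McMahan and Streeter [12] replace $K$ by a bound on $\sum_a\max_\pi\pi(a\mid x)$, and Eldowa et al. [6] refine this quantity to an information capacity. Applying [12] to a net of $\mathcal W$, and using $\pi_w\le e^{2B}\pi_0$, gives

$$
\mathrm{Reg}_T\lesssim\sqrt{\min\{K,e^{2B}\}\,d\,T\ln(3BT)} .
$$

To remove $d$, one can run EXP4 with the prior $\mathcal N(0,sI)$ and compare it to the posterior $\mathcal N(w,sI)$, whose KL divergence from the prior is at most $B^2/(2s)$. London and Sandler [11] showed that this posterior changes the action probabilities of $\pi_w$ by a factor of $e^{O(s)}$. The result is

$$
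\mathrm{Reg}_T\lesssim\inf_{s>0}\Big\{sT+B\sqrt{KT/s}\Big\}\asymp (B^2K)^{1/3}\,T^{2/3}. \tag{2}
$$

We will use the following inequality, which appears in their proof.

**Lemma 1** ([11]). *Let $\bar\phi_w:=\mathbb E_{a\sim\pi_w}[\phi(a)]$. For all $w,v\in\mathbb R^d$,*

$$
\pi_{w+v}(a)\le\pi_w(a)\exp\big(v\cdot(\phi(a)-\bar\phi_w)\big).
$$

*In particular, $e^{-2\|v\|}\le\pi_{w+v}(a)/\pi_w(a)\le e^{2\|v\|}$.*

*Proof.* The ratio equals $e^{v\cdot\phi(a)}/\mathbb E_{a'\sim\pi_w}[e^{v\cdot\phi(a')}]$. Apply Jensen's inequality to the denominator. For the lower bound, exchange $w$ and $w+v$. ∎

## 3 An Exact Bayesian Representation

The term $sT$ in (2) is the bias of the parameter noise. We cancel it with a correction built from the Laplacian, $\Delta$, with respect to the parameters. Corrections of this type are classical in unbiased estimation [14], where they take the form of an infinite series. If the variance of the noise is itself random, two terms suffice. We first show that these terms are small relative to the policy, whatever the dimension and the number of actions.

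**Lemma 2.** *For all $w\in\mathbb R^d$, we have $|\Delta\pi_w(a)|\le6\,\pi_w(a)$ and $|\Delta^2\pi_w(a)|\le252\,\pi_w(a)$.*

*Proof.* For actions $a_1,\dots,a_m$, let $\Pi(w):=\prod_i\pi_w(a_i)$ and $F:=\sum_i\phi(a_i)$. Then $\nabla\ln\Pi=F-m\bar\phi_w$ and $\Delta\ln\Pi=-m\operatorname{tr}\operatorname{Cov}_{\pi_w}(\phi)$. Hence,

$$
\Delta\Pi=\sum_{a',a''}\Pi(w)\,\pi_w(a')\,\pi_w(a'')\Big[(F-m\phi(a'))\cdot(F-m\phi(a''))-\tfrac m2\|\phi(a')-\phi(a'')\|^2\Big].
$$

The bracket does not depend on $w$, and its magnitude is at most $4m^2+2m$. Taking $m=1$ proves the first claim. It also expresses $\Delta\pi_w(a)$ as a combination of triple products with coefficients of magnitude at most $6$. Applying the identity to each product, with $m=3$, gives the factor $6\cdot42=252$. ∎

Let $s_0:=1/10$ and $\mathcal H:=(0,s_0]\times\mathbb R^d$. For a *hypothesis* $h=(s,v)\in\mathcal H$, define

$$
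\tilde\pi_h(a):=\pi_v(a)-\frac s2\,\Delta\pi_v(a)+\frac{s_0^2-s^2}{8}\,\Delta^2\pi_v(a).
$$

Let $Q_w$ be the law of $(s,\,w+\sqrt s\,g)$, where $s$ has density $2s/s_0^2$ on $(0,s_0]$ and $g\sim\mathcal N(0,I)$ is independent of $s$. We denote its Lebesgue density, which is positive on $\mathcal H$, by $q_w$.

**Theorem 1.** *Each $\tilde\pi_{(s,v)}$ is a policy, and $\tilde\pi_{(s,v)}\le2\pi_v$. For every $w\in\mathbb R^d$, context $x$ and action $a$,*

$$
\pi_w(a\mid x)=\mathbb E_{h\sim Q_w}\big[\tilde\pi_h(a\mid x)\big],\qquad\text{and}\qquad \mathrm{KL}(Q_w\,\|\,Q_0)=10\|w\|^2 .
$$

*Proof.* By Lemma 2, $|\tilde\pi_h(a)-\pi_v(a)|\le(0.3+0.315)\,\pi_v(a)$. The corrections sum to zero over actions, because $\sum_a\pi_v(a)$ is constant. This proves the first sentence.

Let $f(s):=\mathbb E_g[\pi_{w+\sqrt sg}(a)]$. All derivatives of $v\mapsto\pi_v(a)$ are bounded, so the heat equation gives

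$$
f'(s)=\tfrac12\,\mathbb E_g[\Delta\pi_{w+\sqrt sg}(a)],\qquad f''(s)=\tfrac14\,\mathbb E_g[\Delta^2\pi_{w+\sqrt sg}(a)].
$$

By Taylor's formula, $f(0)=f(s)-sf'(s)+\int_0^szf''(z)\,dz$. Averaging over $s$ and exchanging the integrals in the last term, we obtain

$$
f(0)=\int_0^{s_0}\frac{2s}{s_0^2}\Big(f(s)-sf'(s)+\frac{s_0^2-s^2}{2}f''(s)\Big)ds=\mathbb E_{Q_w}[\tilde\pi_h(a)].
$$

Finally, the divergence is $\mathbb E[\|w\|^2/(2s)]=\|w\|^2/s_0$. ∎

Importance weighting will require two moment bounds.

**Lemma 3.** *For $w,c\in\mathbb R^d$, let $L(h):=\ln(q_w(h)/q_c(h))$. Then*

$$
\mathbb E_{Q_w}\big[\tilde\pi_h(a)^2\big]\le9\,\pi_w(a)^2,\qquad
\mathbb E_{Q_w}\big[\tilde\pi_h(a)^2\,|L(h)|^{3/2}\big]\lesssim\pi_w(a)^2\big(1+\|w-c\|^2\big)^{3/2}.
$$

*Proof.* Let $\xi:=\phi(a)-\bar\phi_w$, so that $\|\xi\|\le2$. By Theorem 1 and Lemma 1,

$$
\tilde\pi_h(a)^2\le4\,\pi_w(a)^2\,e^{2\sqrt s\,g\cdot\xi}.
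$$

The exponential has mean at most $e^{0.8}<9/4$, which proves the first bound.

With $\delta:=w-c$, we have $L=\|\delta\|^2/(2s)+g\cdot\delta/\sqrt s$, and so $\mathbb E[L^2\mid s]\le(1+\|\delta\|^2)^2/s^2$. Hölder's inequality, with exponents $4$ and $4/3$, yields

$$
\mathbb E\big[e^{2\sqrt s\,g\cdot\xi}\,|L|^{3/2}\,\big|\,s\big]\le e^{3.2}\,(1+\|\delta\|^2)^{3/2}\,s^{-3/2}.
$$

The second bound follows, since $\mathbb E[s^{-3/2}]=4s_0^{-3/2}$. ∎

## 4 Regret Analysis

### 4.1 Bounding the Coverage

The cost of exploration is governed by $\sum_a\sup_{w\in\mathcal W}\pi_w(a)$, which is known as the Shtarkov sum in universal coding, and as *coverability* in reinforcement learning [18]. Lemma 1 bounds it by $e^{2B}$, and that bound is sharp for individual density ratios. However, the ratios cannot all be large at once. The next lemma halves the exponent. It also shows that the sum is nearly maximal only when the parameter favoring action $a$ is close to $B\phi(a)$, which we call the *anchor* of $a$.

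**Lemma 4.** *Fix a context, a set of actions $E$, and $z\ge0$. For each $a\in E$, let $w_a\in\mathcal W$ satisfy $\|w_a-B\phi(a)\|^2\ge z$. Then*

$$
\sum_{a\in E}\pi_{w_a}(a)\le\exp\Big(B-\frac z{4B}\Big).
$$

*Proof.* Assume that $E$ is nonempty. Let $P_{ab}:=\pi_{w_a}(b)$ and $S:=\sum_{a\in E}P_{aa}$. The reference probabilities and normalizing constants cancel in the identity

$$
P_{ab}P_{ba}=P_{aa}P_{bb}\,e^{-\Gamma_{ab}},\qquad\Gamma_{ab}:=(w_a-w_b)\cdot(\phi(a)-\phi(b)).
$$

Since $\sum_{b\in E}P_{ab}\le1$, the AM–GM inequality gives

$$
S\ge\sum_{a,b\in E}\frac{P_{aa}P_{ab}+P_{bb}P_{ba}}2\ge\sum_{a,b\in E}P_{aa}P_{bb}\,e^{-\Gamma_{ab}/2}.
$$

Draw $a$ and $b$ independently from the distribution $(P_{aa}/S)_{a\in E}$. By Jensen's inequality, the right-hand side is at least $S^2e^{-\mathbb E[\Gamma_{ab}]/2}$. Therefore,

$$
\ln S\le\tfrac12\mathbb E[\Gamma_{ab}]=\mathbb E\big[(w_a-\mathbb Ew_a)\cdot(\phi(a)-\mathbb E\phi(a))\big]\le\frac{\mathbb E\|w_a+B\phi(a)\|^2}{4B}.
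$$

The last step uses $u\cdot v\le\|u+Bv\|^2/(4B)$, then bounds a variance by a second moment. By the parallelogram law, $\|w_a+B\phi(a)\|^2\le4B^2-z$, which completes the proof. ∎

**Remark 2.** The bound $e^B$ is sharp. With orthonormal features and a uniform reference distribution, the choice $w_a=B\phi(a)$ gives $Ke^B/(e^B+K-1)$, which tends to $e^B$. For this symmetric choice of $w_a$, and unit-norm features, the bound can also be deduced from the maximum diversity theorem of Leinster and Meckes [10].

### 4.2 A Multiscale Regularizer

Theorem 1 assigns each policy a complexity of order $B^2$, and Lemma 4 suggests a variance of order $k$. Their product is too large when $k$ is near $e^B$. In that regime, high variance arises only when $w$ is within about $\sqrt B$ of an anchor, $c$, in which case $\mathrm{KL}(Q_w\|Q_c)$ is only of order $B$. We would like to use $Q_c$ as the prior, but the anchor changes with the action and the round.

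We therefore use a regularizer that does not single out a prior. Equip $\mathcal Z:=\mathcal H\times(0,\infty)$ with Lebesgue measure, and represent $Q_w$ by the region under its density:

$$
u_w(h,y):=\mathbf 1\{y\le q_w(h)\},\qquad u_\nu:=\mathbb E_{w\sim\nu}[u_w].
$$

Then $0\le u_\nu\le1$ and $\int_{\mathcal Z}u_\nu=1$. By Theorem 1,

$$
\pi_\nu(a)=\int_{\mathcal Z}u_\nu(h,y)\,\tilde\pi_h(a)\,dh\,dy. \tag{3}
$$

Given parameters $D\ge B$ and $V\ge1$, define, for $j=0,1,\dots$,

$$
D_j:=2^jD,\qquad\tau_j:=e^{-8D_j},\qquad\eta_j:=2^{5j/4}\sqrt{\frac{D}{VT}} .
$$

Our regularizer is a weighted sum of shifted entropies,

$$
\Psi(\nu):=\sum_{j\ge0}\frac1{\eta_j}\int_{\mathcal Z}\psi_j(u_\nu),\qquad\psi_j(u):=(u+\tau_j)\ln\Big(1+\frac u{\tau_j}\Big)-u .
$$

Each $\psi_j$ is convex, vanishes at zero, and satisfies $0\le\psi_j'\le9D_j$ on $[0,1]$. Thus, $\Psi$ is convex and

$$
0\le\Psi(\nu)\le\sum_{j\ge0}\frac{9D_j}{\eta_j}\lesssim\sqrt{DVT}. \tag{4}
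$$

Let $\mathcal W_T\subset\mathcal W$ be a finite $(1/T)$-net. To cover logged feedback later, we allow $a_t$ to be drawn from a known *sampling distribution*, $\mu_t$, that may differ from $p_t$. Regret is still defined by (1). The learner follows the regularized leader [9]:

1. Let $\nu_t$ minimize $\Psi(\nu)+\sum_{i<t}\mathbb E_{w\sim\nu}[\hat\ell_i(w)]$ over distributions on $\mathcal W_T$, and set $p_t:=\pi_{\nu_t}(\cdot\mid x_t)$.
2. After observing $a_t\sim\mu_t$ and its reward, set $\hat\ell_t(w):=(1-r_t(a_t))\,\pi_w(a_t\mid x_t)/\mu_t(a_t)$.

**Theorem 2.** *Suppose that, in every round, $\mu_t\ge e^{-2B}\pi_0(\cdot\mid x_t)$ and*

$$
\sum_a\frac1{\mu_t(a)}\,\mathbb E_{w\sim\nu_t}\bigg[\pi_w(a\mid x_t)^2\Big(1+\frac{\|w-B\phi(x_t,a)\|^2}{D}\Big)^{3/2}\bigg]\le V. \tag{5}
$$

*Then, for every dimension and every adversary, $\mathrm{Reg}_T\lesssim\sqrt{DVT}$.*

We defer the proof to Appendix A.1. The anchors enter only in the analysis, where they divide each loss estimate among the scales.

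**Remark 3.** Shifted entropies are used in competitive analysis [4], and entropies with several learning rates are used in online learning [3]. Our division of $\mathcal Z$ by growing multiples of a density follows the sampling protocol of Braverman and Rao [2], with the anchor in the role of the receiver's side information.

### 4.3 Minimax Regret

We now turn to lower bounds, which hold for arbitrary learners. The first repeats the classical construction of Auer et al. [1].

**Proposition 1.** *Let $k:=\min\{K,e^B\}$. In sufficiently high dimension, every learner has an oblivious adversary against which*

$$
\mathrm{Reg}_T\gtrsim\min\big\{T,\ B\sqrt{kT}/\ln k\big\}.
$$

For the second, the comparator spends about $\ln^2k$ of its squared norm on selecting a special action. It spends the remainder on hidden signs that determine when this action is good. The learner cannot recognize the action without first detecting these signs.

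**Proposition 2.** *If $k\ge440$, then, in sufficiently high dimension, every learner has an adversary against which*

$$
\mathrm{Reg}_T\gtrsim\min\big\{T,\ \sqrt{TkB(1+B-\ln k)}\big\}.
$$

We defer the proofs to Appendices A.2 and A.3. Chase, Ito and Mehalel [5] also use an adaptive adversary to hide a detection problem among many candidates, in their tight lower bound for bandits with expert advice. Here, the norm constraint leads us to let all candidates share one context, and it is the rewards that adapt.

Combining these results gives our main theorem.

**Theorem 3.** *For all $T\ge1$, $B\ge1$ and $K\ge2$, with $k:=\min\{K,e^B\}$,*

$$
\mathcal R_T(B,K)\asymp\min\Big\{T,\ \sqrt{T\,k\,B\,(1+B-\ln k)}\Big\}.
$$

*Proof.* Regret never exceeds $T$. For the other upper bound, we apply Theorem 2 with $\mu_t:=p_t$ and $D:=B(1+B-\ln k)\ge B$. Lemma 1 gives $\mu_t\ge e^{-2B}\pi_0$.

To verify (5), let $w_a$ maximize $\pi_w(a)(1+\|w-B\phi(a)\|^2/D)^{3/2}$ over $\mathcal W_T$, and let $z_a:=\|w_a-B\phi(a)\|^2$. Since $\mu_t(a)=\mathbb E_{\nu_t}[\pi_w(a)]$, the left-hand side of (5) is at most

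$$
\sum_a\pi_{w_a}(a)\,(1+z_a/D)^{3/2}.
$$

Partition the actions into the sets $E_i:=\{a:4iD\le z_a<4(i+1)D\}$. By Lemma 4 and the trivial bound $K$, the sum of $\pi_{w_a}(a)$ over $E_0$ is at most $k$. For $i\ge1$, Lemma 4 bounds the sum over $E_i$ by

$$
\exp\big(B-i(1+B-\ln k)\big)\le ke^{-i}.
$$

Thus, (5) holds with $V:=k\sum_{i\ge0}(5+4i)^{3/2}e^{-i}\lesssim k$.

The lower bound is Proposition 2 when $k\ge440$. When $k<440$, it follows from Proposition 1, because $\ln k$ is bounded and $D\le2B^2$. ∎

When $K\le e^{B/2}$, the rate is $B\sqrt{KT}$. This is the EXP4 rate for a finite class of $e^{B^2}$ policies. When $K\ge e^B$, the rate is $\sqrt{Be^BT}$, and additional actions cost nothing. Against oblivious adversaries, Proposition 1 shows that the upper bound is tight to within a factor of order $\ln k$.

## 5 When the Feedback Is Logged

We have so far let the learner choose its own actions. In counterfactual learning [11, 15], it instead receives examples $(x_i,a_i,r_i(a_i))_{i=1}^n$, where the pairs $(x_i,r_i)$ are i.i.d. from an unknown distribution, $\mathcal D$, and $a_i\sim\pi_0(\cdot\mid x_i)$. It may output any policy, $\hat\pi$. Let $J(\pi):=\mathbb E_{(x,r)\sim\mathcal D}\sum_a\pi(a\mid x)\,r(a)$, and define the *minimax excess risk*,

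$$
\mathcal E_n(B,K):=\sup_{d\ge1}\ \inf_{\hat\pi}\ \sup_{\mathcal D}\Big\{\sup_{w\in\mathcal W}J(\pi_w)-\mathbb E[J(\hat\pi)]\Big\}.
$$

Covering numbers for linear classes [19] give dimension-free rates of order $n^{-1/2}$ here, but with logarithmic factors in $n$ and $K$. Theorem 2 removes these factors and identifies the dependence on $B$.

**Theorem 4.** *For all $n\ge1$, $B\ge1$ and $K\ge3$,*

$$
\mathcal E_n(B,K)\asymp\min\Big\{1,\ \sqrt{Be^{2B}/n}\Big\}.
$$

*Proof.* Run the learner of Section 4.2 through the examples, with $T:=n$, $\mu_t:=\pi_0(\cdot\mid x_t)$ and $D:=B$. For $w\in\mathcal W$ and $z:=\|w-B\phi(a)\|^2$, expanding the square gives $w\cdot\phi(a)\le B-z/(2B)$. Hence, by Lemma 1,

$$
\frac{\pi_w(a)}{\pi_0(a)}\Big(1+\frac zB\Big)^{3/2}\le e^{2B}\,e^{-z/(2B)}\Big(1+\frac zB\Big)^{3/2}\le2e^{2B}.
$$

Multiplying by $\pi_w(a)$, summing over $a$ and averaging over $w$ verifies (5) with $V:=2e^{2B}$.

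Output $\hat\pi:=\frac1n\sum_t\pi_{\nu_t}$. Since $\nu_t$ is independent of $(x_t,r_t)$, the excess risk of $\hat\pi$ is $\mathrm{Reg}_n/n\lesssim\sqrt{Be^{2B}/n}$. It is also at most one. We defer the lower bound to Appendix A.4. ∎

Three actions are enough to force the factor $e^{2B}$ under logged feedback. An interactive learner with three actions has regret linear in $B$, and with any number of actions it pays only $e^B$ in place of $e^{2B}$.

## 6 Conclusion

We have determined the dimension-free minimax rates for norm-bounded softmax policies under both interactive and logged bandit feedback. One algorithm attains both rates, using an exact Bayesian representation and a multiscale regularizer. Two questions remain. Our learner optimizes over a net of the parameter space, so it is not computationally efficient, and we do not know whether an efficient learner can match its regret. We also do not know the exact rate against oblivious adversaries, where our bounds differ by a factor of order at most $\ln k$.

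## Appendix A: Deferred Proofs

### A.1 Proof of Theorem 2

Write $\langle\nu,\hat\ell\rangle:=\mathbb E_{w\sim\nu}[\hat\ell(w)]$. Since $|\psi_j'|\le9D_j$ and $\sum_jD_j/\eta_j<\infty$, the regularizer is continuous, and we may differentiate it along segments under the sum and the integral. Its Bregman divergence is therefore

$$
\mathrm{Br}(\nu',\nu)=\sum_j\frac1{\eta_j}\int_{\mathcal Z}\Big[(u_{\nu'}+\tau_j)\ln\frac{u_{\nu'}+\tau_j}{u_\nu+\tau_j}-u_{\nu'}+u_\nu\Big].
$$

Let $F_t$ be the objective that $\nu_t$ minimizes. By first-order optimality,

$$
F_{t+1}(\nu_{t+1})-F_t(\nu_t)\ge\langle\nu_{t+1},\hat\ell_t\rangle+\mathrm{Br}(\nu_{t+1},\nu_t).
$$

We sum over $t$, use $F_1\ge0$, and compare $\nu_{T+1}$ to the point mass $\delta_w$ at any $w\in\mathcal W_T$. This gives

$$
\sum_t\big(\langle\nu_t,\hat\ell_t\rangle-\hat\ell_t(w)\big)\le\Psi(\delta_w)+\sum_tS_t,\qquad S_t:=\langle\nu_t-\nu_{t+1},\hat\ell_t\rangle-\mathrm{Br}(\nu_{t+1},\nu_t). \tag{6}
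$$

**Dividing the estimate among scales.** Fix a round. For an action $a$ with anchor $c(a):=B\phi(x_t,a)$, partition $\mathcal Z$ into

$$
\begin{aligned}
\mathcal Z_0(a)&:=\{(h,y):y\le e^{D_0}q_{c(a)}(h)\},\\
\mathcal Z_j(a)&:=\{(h,y):e^{D_{j-1}}q_{c(a)}(h)<y\le e^{D_j}q_{c(a)}(h)\},\qquad j\ge1.
\end{aligned}
$$

Define

$$
G_j(h,y):=\frac{1-r_t(a_t)}{\mu_t(a_t)}\,\tilde\pi_h(a_t)\,\mathbf 1\{(h,y)\in\mathcal Z_j(a_t)\}.
$$

These functions are nonnegative by Theorem 1. By (3), $\langle\nu,\hat\ell_t\rangle=\sum_j\int u_\nu G_j$ for every $\nu$.

For $X,X',\eta>0$ and $G\ge0$, maximizing over $X'$ shows that

$$
(X-X')G-\frac1\eta\Big(X'\ln\frac{X'}X-X'+X\Big)\le\frac X\eta\big(e^{-\eta G}-1+\eta G\big)\le\frac\eta2XG^2 .
$$

Apply this pointwise at each scale, with $X=u_{\nu_t}+\tau_j$ and $X'=u_{\nu_{t+1}}+\tau_j$. Taking the expectation over $a_t\sim\mu_t$, we obtain

$$
\mathbb E_{a_t}[S_t]\le\sum_j\frac{\eta_j}2M_j,\qquad M_j:=\sum_a\frac1{\mu_t(a)}\int_{\mathcal Z_j(a)}(u_{\nu_t}+\tau_j)\,\tilde\pi_h(a)^2 . \tag{7}
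$$

We claim that $M_j\lesssim2^{-3j/2}V$, and we treat its two parts separately.

**The part containing $u_{\nu_t}$.** Fix $w\in\mathcal W_T$. For $j=0$, Lemma 3 gives $\int u_w\,\tilde\pi_h(a)^2\le9\pi_w(a)^2$. For $j\ge1$, any point of $\mathcal Z_j(a)$ with $u_w=1$ satisfies $\ln(q_w(h)/q_{c(a)}(h))>D_{j-1}$. Integrating out $y$, then using Markov's inequality and Lemma 3, we have

$$
\int_{\mathcal Z_j(a)}u_w\,\tilde\pi_h(a)^2\lesssim\pi_w(a)^2\,\frac{(1+\|w-c(a)\|^2)^{3/2}}{D_{j-1}^{3/2}}\lesssim2^{-3j/2}\,\pi_w(a)^2\Big(1+\frac{\|w-c(a)\|^2}D\Big)^{3/2},
$$

since $D\ge1$. After averaging over $w\sim\nu_t$, condition (5) bounds this part of $M_j$ by a constant times $2^{-3j/2}V$, for every $j\ge0$.

**The part containing $\tau_j$.** On $\mathcal Z_j(a)$, we have $y\le e^{D_j}q_{c(a)}(h)$. Thus, by Lemma 3,

$$
\int_{\mathcal Z_j(a)}\tilde\pi_h(a)^2\le9\,e^{D_j}\,\pi_{c(a)}(a)^2 .
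$$

Lemma 1 and the assumption on $\mu_t$ give $\pi_{c(a)}(a)^2/\mu_t(a)\le e^{6B}\pi_0(a)$. Since $D_j\ge\max\{B,2^j\}$, this part of $M_j$ is at most

$$
9\,e^{-7D_j+6B}\le9\,e^{-2^j}\le9\cdot2^{-3j/2}\,V,
$$

which establishes the claim.

**Combining the bounds.** By (7) and the claim,

$$
\sum_t\mathbb E[S_t]\lesssim TV\sum_j\eta_j2^{-3j/2}=\sqrt{DVT}\sum_j2^{-j/4}\lesssim\sqrt{DVT}.
$$

Given the past and $(x_t,r_t)$, the mean of $\hat\ell_t(w)$ is $1-\sum_a\pi_w(a\mid x_t)\,r_t(a)$. The expectation of the left-hand side of (6) is therefore the regret against $w$, which by (4) is $O(\sqrt{DVT})$. Finally, by Lemma 1, replacing any $w\in\mathcal W$ by its nearest point in $\mathcal W_T$ loses at most $1-e^{-2/T}\le2/T$ in expected reward per round. This adds at most $2$ to the regret. ∎

### A.2 Proof of Proposition 1

Let

$$
q:=\lfloor k\rfloor,\qquad\lambda:=\max\{1,\ln k\}\le B,\qquad m:=\min\{T,\lfloor B^2/\lambda^2\rfloor\},\qquad\ell:=\lfloor T/m\rfloor .
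$$

We use $m$ blocks of $\ell$ rounds, so that $m\ell\ge T/2$. In any remaining rounds, all rewards equal $1/2$.

Block $b$ has $q$ actions, a uniform reference distribution, and features $e_{b,1},\dots,e_{b,q}$. All $mq$ features are orthonormal. Each block has an independent, uniformly random special action, $I_b$. Rewards are independent Bernoulli variables, with mean $(1+\varepsilon)/2$ for the special action and $1/2$ for the others, where $\varepsilon:=\min\{1/2,\sqrt{q/\ell}/9\}$.

The comparator $w:=\lambda\sum_be_{b,I_b}$ lies in $\mathcal W$. It plays the special action with probability $e^\lambda/(e^\lambda+q-1)$. This is at least $e/(e+1)$ when $q=2$, and at least $1/2$ when $q\ge3$. In both cases, it is at least $1/q+1/6$.

Fix a block and condition on all earlier rounds. Let $N_i$ count the plays of action $i$ in the block. Let $\mathbb P_i$ be the law of the block's transcript when $i$ is special, and let $\mathbb P_0$ be its law when no action is special. By the chain rule,

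$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=-\tfrac12\ln(1-\varepsilon^2)\,\mathbb E_0[N_i]\le\varepsilon^2\,\mathbb E_0[N_i].
$$

Pinsker's and Jensen's inequalities then give

$$
\frac1q\sum_i\mathbb E_i[N_i]\le\frac\ell q+\ell\varepsilon\sqrt{\frac\ell{2q}}\le\ell\Big(\frac1q+\frac1{12}\Big).
$$

Each block thus contributes at least $\varepsilon\ell/24$ to the average regret. The total is at least $m\ell\varepsilon/24\gtrsim\min\{T,\sqrt{mqT}\}$, and some fixed choice of special actions attains this average. Substituting $m$, and using $q\asymp k$ and $\lambda\asymp\ln k$, completes the proof. ∎

### A.3 Proof of Proposition 2

Let $q:=\lfloor k/e\rfloor\ge160$ and $m:=\lfloor B(1+B-\ln k)\rfloor\ge1$, and set

$$
\ell:=\min\{T,\lfloor q/160\rfloor\},\qquad n:=\lfloor T/\ell\rfloor,\qquad\varepsilon:=\min\big\{1,\sqrt{m/(80n)}\big\}.
$$

We use $n$ blocks of $\ell$ rounds. In any remaining rounds, all rewards equal $1/2$.

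**Contexts.** Fix orthonormal vectors $e_1,\dots,e_q,f_1,\dots,f_m,f'_1,\dots,f'_m$. For each block $b$, draw an independent, uniformly random pair $(i_b,i'_b)\in[m]^2$. The context is constant during the block, and it has $q+2\le K$ actions:

- $q$ *candidates*, where candidate $a$ has reference probability $1/(2q)$ and feature $e_a$;
- two *gates*, with reference probability $1/4$ each and features $\pm(f_{i_b}-f'_{i'_b})/\sqrt2$.

**Rewards.** Draw a special candidate, $I\in[q]$, and sign vectors, $\alpha,\beta\in\{\pm1\}^m$, uniformly and independently. Let $\sigma_b:=\alpha_{i_b}\beta_{i'_b}$. Given these choices, draw independent Bernoulli coins $Y_{b,a}$, with mean $(1+\varepsilon\sigma_b)/2$ if $a=I$ and mean $1/2$ otherwise. In block $b$, candidate $a$ has reward $Y_{b,a}$ up to and including the first round in which it is played. Its reward is $1/2$ for the rest of the block. The gates always have reward $1/2$.

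**The comparator.** Let

$$
w:=(\ln q)\,e_I+\frac1{\sqrt2}\sum_{i=1}^m(\alpha_if_i+\beta_if'_i).
$$

Then $\|w\|^2=\ln^2q+m\le B^2$, because

$$
B^2-\ln^2q\ge B(B-\ln q)\ge B(1+B-\ln k)\ge m .
$$

The gates have scores $\pm(\alpha_{i_b}-\beta_{i'_b})/2$. The probability that $\pi_w$ plays $I$ in block $b$ is therefore

$$
\rho_b=\begin{cases}1/(3-1/q)&\text{if }\sigma_b=1,\\ 1/(2+\cosh1-1/q)&\text{if }\sigma_b=-1.\end{cases}
$$

These values differ by at least $1/3-1/(2+\cosh1)>1/20$. Since $\sigma_b$ is a uniform sign, $\mathbb E[\sigma_b\rho_b]\ge1/40$.

**The regret.** Given $(I,\alpha,\beta)$, the contexts and the learner's observations, an unobserved coin retains its original distribution. Thus, only $I$ can have conditional mean reward other than $1/2$, and round $t$ of block $b$ contributes

$$
\frac\varepsilon2\,\mathbb E\Big[\sigma_b\big(\rho_b-\mathbf 1\{a_t=I\}\big)\,\mathbf 1\{I\text{ was not played earlier in block }b\}\Big]
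$$

to the average regret. If $I$ is never played in the block, the expression in brackets equals $\sigma_b\rho_b$. Otherwise, it differs from $\sigma_b\rho_b$ by at most one. Writing $N_a$ for the number of blocks in which candidate $a$ is played, the average regret is at least

$$
\frac{\varepsilon\ell}2\Big(\frac n{40}-\mathbb E[N_I]\Big). \tag{8}
$$

**The special candidate is hard to detect.** Let $\mathbb P_a$ be the joint law of all contexts and coins given $I=a$, averaged over $\alpha$ and $\beta$. Let $\mathbb P_0$ be their law when all coins are fair. Then

$$
\frac{d\mathbb P_a}{d\mathbb P_0}=\mathbb E_{\alpha,\beta}\prod_{b=1}^n\big(1+\varepsilon\sigma_b(2Y_{b,a}-1)\big).
$$

Let $(\alpha',\beta')$ be an independent copy of $(\alpha,\beta)$. The variables $U:=\alpha\cdot\alpha'$ and $U':=\beta\cdot\beta'$ are independent sums of $m$ uniform signs. With $\theta:=n\varepsilon^2/m\le1/80$,

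$$
1+\chi^2(\mathbb P_a\|\mathbb P_0)=\mathbb E\Big(1+\frac{\varepsilon^2UU'}{m^2}\Big)^n\le\mathbb E\,e^{\theta UU'/m}\le\mathbb E\,e^{\theta^2U^2/(2m)}\le(1-\theta^2)^{-1/2}\le1+\theta^2 .
$$

The second inequality uses $\mathbb E\,e^{\lambda U'}\le e^{m\lambda^2/2}$. The third applies the same bound to $U$, after writing $e^{\theta^2U^2/(2m)}=\mathbb E_g\,e^{\theta gU/\sqrt m}$ for a standard normal $g$. Consequently, $\mathrm{TV}(\mathbb P_a,\mathbb P_0)\le\theta/2\le1/160$.

Under each of these laws, the transcript is the same function of the contexts, the coins and the learner's randomness. Since $N_a\le n$ and $\sum_aN_a\le n\ell$,

$$
\mathbb E[N_I]\le\frac1q\sum_a\mathbb E_0[N_a]+\frac n{160}\le\frac{n\ell}q+\frac n{160}\le\frac n{80}.
$$

By (8), and because $n\ell\ge T/2$, the average regret is at least

$$
\frac{\varepsilon n\ell}{160}\gtrsim\min\{T,\sqrt{\ell mT}\}.
$$

If $\ell=T$, the right-hand side equals $T$. Otherwise, $\ell\gtrsim k$, and we also have $m\gtrsim B(1+B-\ln k)$. Some fixed $(I,\alpha,\beta)$ attains the average, and this choice fixes both the adversary and the comparator. ∎

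### A.4 Proof of the Lower Bound in Theorem 4

Let $\lambda:=B-1$ and $m:=\lfloor B\rfloor$, so that $\lambda^2+m\le B^2$. Fix orthonormal vectors $e_0,\dots,e_m$. The context is uniform on $[m]$. Context $i$ has three actions, with features $e_0$, $-e_0$ and $-e_i$, and with reference probabilities proportional to $e^{-2\lambda}$, $1$ and $e^{-\lambda}$, respectively.

Draw $\alpha\in\{\pm1\}^m$ uniformly. In context $i$, the first action has a Bernoulli reward with mean $(1+\varepsilon\alpha_i)/2$, where

$$
\varepsilon:=\min\Big\{\frac12,\ \sqrt{\frac{m\,e^{2\lambda}}{150\,n}}\Big\}.
$$

The other two actions have reward $1/2$. Thus, for any policy,

$$
J(\pi)=\frac12+\frac\varepsilon{2m}\sum_{i=1}^m\alpha_i\,\pi(1\mid i).
$$

The comparator $w:=\lambda e_0+\sum_i\alpha_ie_i$ lies in $\mathcal W$ and has $\pi_w(1\mid i)=1/(2+e^{-\alpha_i})$. The two possible values differ by more than $1/5$, so $\mathbb E[\alpha_i\,\pi_w(1\mid i)]\ge1/10$.

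An example depends on $\alpha_i$ only if it has context $i$ and the first action, which happens with probability at most $e^{-2\lambda}/m$. For any fixed values of the other signs, the KL divergence between the laws of the data under $\alpha_i=1$ and $\alpha_i=-1$ is therefore at most

$$
\frac{n\,e^{-2\lambda}}m\cdot\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3n\varepsilon^2e^{-2\lambda}}m\le\frac1{50}.
$$

By Pinsker's inequality, their total variation distance is at most $1/10$. Hence, $\mathbb E[\alpha_i\,\hat\pi(1\mid i)]\le1/20$ for every learner. The excess risk, averaged over $\alpha$, is at least $\varepsilon/40\gtrsim\min\{1,\sqrt{Be^{2B}/n}\}$, and some fixed $\alpha$ attains this average. ∎
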